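# Learning-based Admission Control with Selfish Customers: Public Records and the Power to Refuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in Naor's $M/M/1$ queue when customers cannot be forced or paid to join. The arrival rate $\lambda$ is known. The mean service time has a common prior whose density is bounded above and below on a compact interval around the break-even value, and under which joining an empty queue is profitable. Each customer sees the queue-length path over the last $w$ time units. For a dispatcher who may refuse customers, we show that the optimal Bayesian regret over a known horizon $T\ge w$ is $\Theta(\ln^2T+w\ln(1+T/w))$. This holds for both social welfare maximization and self-optimization. For a dispatcher who may only give advice, the optimal regret for self-optimization is $\min\{T,e^{\lambda w}\}$ up to factors polynomial in $\ln T$. Thus, if $\lambda w=\gamma\ln T$ with $\gamma>1$, advice alone incurs linear regret, while the power to refuse gives regret $\Theta(\ln^2T)$.

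## 1. Introduction

Customers arrive at a first-in-first-out (FIFO) single-server queue according to a Poisson process and need exponentially distributed service. A served customer gains $R$ and loses $C$ per unit of time spent in the system. Naor (1969) solved two problems for this model. In the self-optimization problem each customer maximizes her own net gain, and in the social welfare problem a dispatcher maximizes the long-term average profit.

Cohen, Subramanian and Zhang (2024) studied the second problem with unknown rates. Over $N$ arrivals, their algorithm has $O(1)$ regret when all optimal thresholds are positive and $O(\ln^{1+\epsilon}N)$ regret otherwise. It relies on sending customers to a server that looks too slow to be worth using. They noted that such exploration could violate incentive compatibility, and left out self-optimization for that reason. The same difficulty arises for social welfare, since a dispatcher can usually turn customers away but cannot make them enter.

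We determine how well one can learn when participation is voluntary. The answer depends on two features of the system.

The first is what customers see. Naor's customers see the current queue-length, whereas the learning dispatcher sees its whole history. We let each customer see the last $w$ time units of that history, as on the status page of a cloud service.

The second is the dispatcher's authority. A *gatekeeper* may give advice and refuse entry. An *adviser* may only give advice.

**Contributions:** We take $\lambda$ to be known and put a prior on the mean service time that satisfies Assumption 2.1.

1. For a gatekeeper who knows the horizon $T\ge w$, the optimal Bayesian regret is $\Theta(\ln^2T+w\ln(1+T/w))$ in both of Naor's problems (Theorem 2.1). Sublinear regret is therefore possible exactly when $w=o(T)$.
2. For an adviser, the optimal Bayesian regret in the self-optimization problem is $\min\{T,e^{\lambda w}\}$ up to powers of $\ln T$ (Theorem 2.2). Learning breaks down once the window covers about $\ln T$ arrivals.
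3. For fixed $w$, voluntary participation is compatible with $O(1)$ regret at every parameter where admitting is optimal and $O(\ln T)$ regret elsewhere (Theorem 2.3). A gatekeeper achieves this for social welfare, and an adviser for self-optimization.

The obstacle to learning is that too few customers join, yet it is the power to keep customers out that removes it. A customer who sees a deserted queue will enter only if fast servers are also sometimes deserted. A gatekeeper can arrange this by closing a fast server for $w$ time units. An adviser cannot keep customers away from a server that has visibly done well. Our lower bound shows that he can do little better than wait for a window with no arrivals, which has probability $e^{-\lambda w}$.

**Related work:** Learning of admission policies without incentive constraints is also studied by Adler, Moharrami and Subramanian (2022) and Weber, Bušić and Zhu (2024). Lingenbrink and Iyer (2019) and Che and Tercieux (2023) design information for strategic customers when the rates are known. The $\ln^2T$ term in our bounds is the classical Bayesian bandit rate of Lai (1987), and we derive it by the change-of-measure argument of Lai and Robbins (1985).

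Myopic agents who see the full history may stop experimenting too early; see Banihashem et al. (2023). Kremer, Mansour and Perry (2014), Che and Hörner (2018) and Mansour, Slivkins and Syrgkanis (2020) show that a planner who alone sees the history can hide exploration among good recommendations. Algorithm 2 uses their idea. Immorlica et al. (2018) induce exploration by showing separate groups of agents separate data. Algorithm 1 also uses separate groups, but it must pay for the separation with idle time.

The closest work is by Bahar, Smorodinsky and Tennenholtz (2015, 2018). In their first paper, rewards are deterministic once drawn and agents see their neighbors' actions. In the second, there are two possible states and each agent sees her immediate predecessor's action and reward. There they obtain approximate optimality with small subsidies, partly by delaying exploitation in the good state. Chakarov, Cohen and Srebro (2026) also consider agents with outside information. We know of no earlier matching regret bounds in terms of the length of a public record, or of a separation between refusing and advising.

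Our lower bound for advisers builds on the improvement principle of social learning (Banerjee and Fudenberg 2004, Acemoglu et al. 2011). We apply it to a variant of the statistic of Page (1954).

**Outline of paper:** Section 2 gives the model, the algorithms and the main results. Section 3 contains preliminary estimates. Sections 4 and 5 treat the gatekeeper and the adviser, respectively. Section 6 concludes.

## 2. The learning problem and the main results

### 2.1. The model with known parameters

Let $t_1<t_2<\cdots$ be the arrival times and $N_A(t)$ their counting process. Let $Q(t)$ be the number of customers in the system, with $Q(t)=0$ for $t\le0$, and put $Q_i=Q(t_i-)$. Set $J_i=1$ if customer $i$ joins and $J_i=0$ otherwise. Joining is irrevocable. Let $N(t)$ be the number who have joined by time $t$.

The joiners' service times $X_1,X_2,\dots$ are i.i.d. exponential with mean $m$ and density $f_m$. We assume $m\in[m_-,m_+]$, where $0<m_-<m_0:=R/C<m_+$. A customer who joins behind $q$ others has expected gain
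$$r_m(q)=R-C(q+1)m .$$
Write $u=u(m)=r_m(0)=C(m_0-m)$, $U=\max|u|$ and $K=\lfloor R/(Cm_-)\rfloor$.

A selfish customer who knows $m$ joins when $r_m(q)\ge0$. The social optimum admits her when $A_m(q)\ge0$, where $(g,A)$ solves the optimality equations
$$g=\lambda A(0)^+,\qquad A(q)=r_m(q)-m\big(g-\lambda A(q+1)^+\big),\quad 0\le q\le K, \tag{2.1}$$
with $A(K+1)^+:=0$. Throughout, $a$ stands for either $r$ or $A$.

**Proposition 2.1.** *Equations (2.1) have a unique solution, and the following hold.*

1. *$a_m(q)\le r_m(q)\le u$. If $u\le0$ then $a_m(0)=u$. If $u>0$ then $a_m(0)\ge u/(1+\lambda m_+)$.*
2. *$a_m(q)$ is Lipschitz in $m$, and $\{m:a_m(q)\ge0\}$ is a finite union of intervals.*
3. *For every policy that keeps $Q\le K$,*
$$\mathbb E_m\Big[RN(T)-C\int_0^TQ\,dt\Big]=gT-\mathbb E_m\sum_{t_i\le T}\big(A(Q_i)^+-A(Q_i)J_i\big)+O(1).$$

*Proof.* Parts 1 and 2 are clear for $a=r$.

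For fixed $g\ge0$, the backward recursion defines $A$ as a locally Lipschitz function of $(m,g)$ that is nonincreasing in $g$. Hence $g-\lambda A(0)^+$ increases in $g$ with slope at least one. It has a unique root $g\ge0$, which is Lipschitz in $m$. The solution is also semialgebraic in $m$. This proves part 2.

We have $A(K)<0$, and backward induction shows that $A$ is nonincreasing in $q$. Thus $\lambda A(q+1)^+\le g$, which gives $A\le r$. Also $A(0)\ge u-\lambda mA(0)^+$. Part 1 follows.

For part 3, define $H$ by $H(0)=0$ and $H(q)-H(q+1)=R-A(q)$. Then (2.1) reads
$$g=-Cq+\lambda A(q)^++m^{-1}\big(H(q-1)-H(q)\big)\mathbf 1_{\{q\ge1\}}.$$
Apply Dynkin's formula to $H(Q(t))$. ∎

### 2.2. The learning system and its customers

The dispatcher and the customers know $\lambda$, $R$ and $C$, and share a prior on $m$.

**Assumption 2.1.** The prior has a density $\pi$ on $[m_-,m_+]$ with $0<\pi_-\le\pi\le\pi_+<\infty$, and $\bar u:=\mathbb E[u]>0$.

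The last condition says that an uninformed customer is willing to join an empty queue. We write $\mathbb E_m$ for expectation given $m$, and $\mathbb E$ when $m$ is drawn from the prior. Unless stated otherwise, $c$ and $L$ denote positive constants that depend only on $\lambda,R,C,\pi$ and may change from line to line.

A *policy* chooses $J_i$ using past arrivals, decisions and departures, together with independent randomization. Let $\mathcal F_t$ be the resulting filtration. A customer arriving at time $t$ knows $t$, the policy, and the *window*
$$W_t=\big(Q((t-s)-)\big)_{0\le s\le w}.$$
Consider the following constraints, each imposed for all $t$ and all bounded measurable $\varphi\ge0$:
$$\mathbb E\sum_{t_i\le t}r_m(Q_i)\,J_i\,\varphi(t_i,W_{t_i})\ge0, \tag{J}$$
$$\mathbb E\sum_{t_i\le t}r_m(Q_i)\,(1-J_i)\,\varphi(t_i,W_{t_i})\le0. \tag{B}$$
Constraint (J) says that a customer who is asked to join is willing to do so. Constraint (B) says that a customer who is asked to balk is willing to do so.

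**Definition 2.1.** A *gatekeeper policy* satisfies (J). An *adviser policy* satisfies (J) and (B).

By the tower property, every equilibrium of every scheme of messages gives an adviser policy. Every equilibrium of a scheme that also uses refusals or nonnegative tolls gives a gatekeeper policy. This remains true if customers see more of the history than $W_t$. Our lower bounds therefore cover all such schemes.

The *regret* is
$$G_m(T)=\mathbb E_m\sum_{t_i\le T}\big(a_m(Q_i)^+-a_m(Q_i)J_i\big),\qquad G(T)=\int G_m(T)\pi(m)\,dm. \tag{2.2}$$
We call the nonnegative summands *losses*. For $a=r$, (2.2) is the *individual regret*: the total that customers lose through not knowing $m$. For $a=A$, it is the *social regret*. By Proposition 2.1, the social regret equals, up to $O(1)$, the profit lost relative to a dispatcher who knows $m$ and uses an optimal threshold.

Let $\mathcal G_{\rm gate}(T,w)$ and $\mathcal G_{\rm adv}(T,w)$ be the infima of $G(T)$ over gatekeeper and adviser policies.

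### 2.3. The learning algorithms

The *greedy rule* lets a customer join an empty queue if $\hat u_t:=\mathbb E[u\mid\mathcal F_t]\ge0$. It lets her join behind $q\ge1$ others if $\mathbb E[a_m(q)\mid\mathcal F_t]\ge0$. Since $a\le r$, greedy joins contribute nonnegatively to (J) and keep $Q\le K$.

Let $\hat m_n$ be the average of $X_1,\dots,X_n$ projected onto $[m_-,m_+]$, with $\hat m_0=m_0$. By Bernstein's inequality, there is $c_0>0$ such that
$$\mathbb P_m(|\hat m_n-m|\ge x)\le2e^{-c_0nx^2}\qquad\text{for all }m,\ n\text{ and }x>0. \tag{2.3}$$

The first algorithm uses constants $\Lambda,\epsilon_1,x_0$ that are fixed in Section 4.1. Put $\bar w=\max\{w,4m_+\ln T\}$ and, for $k\ge1$,
$$x_k=x_02^{-k},\qquad \delta_k=x_k^2\,\bar w/T,\qquad n_k=\Big\lceil\frac{\ln(2/\delta_k)}{c_0x_k^2}\Big\rceil .$$
Let $b_1=1$, let $b_k=\lfloor\epsilon_1/x_k^2\rfloor$ for $k\ge2$, and put
$$d_k=5b_k(\lambda^{-1}+m_+),\qquad s_k=\lceil4n_k/b_k+8\ln(1/\delta_k)\rceil,\qquad k^*=\min\{k:x_k\le T^{-1/2}\}.$$

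> **Algorithm 1 (gatekeeper, horizon $T$).**
>
> *Phase 1.* Run stages $k=1,\dots,k^*$. Stage $k$ consists of $s_k$ rounds, each of length $d_k+2\bar w$.
>
> - For each round, let $\nu(dm)=\pi(m)\,\mathbb P_m(\text{the round is started})\,dm$. Let $Y_1,\dots,Y_j$ be the service times observed so far in that round. Admit a customer exactly when she arrives in the first $d_k$ time units, the queue is empty, $j<b_k$, and
> $$\int u(m)\prod_{i\le j}f_m(Y_i)\,\nu(dm)\ge0. \tag{2.4}$$
> - End phase 1 at once if a service lasts $\bar w$ time units (an *overrun*).
> - After stage $k$, end phase 1 if fewer than $n_k$ services have been completed (a *shortfall*). Otherwise end it if $m_0-\hat m_{n_k}\le-x_k$ (a *low exit*) or $m_0-\hat m_{n_k}\ge\Lambda x_k$ (a *high exit*). In the remaining case, stage $k$ is *passed*.
>
> *Phase 2.* Use the greedy rule forever.

Let $\Gamma(m,q)=\mathbb P_m(X_1+\dots+X_q\le1)$ and $p_w=\bar u\,\Gamma(m_0,K)\,e^{-\lambda(w+1)}/U$.

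> **Algorithm 2 (no horizon needed).** Use the greedy rule, with one exception. Suppose a customer arrives at time $t$, after $n$ completed services, with $\hat u_t<0$ and $W_t\equiv0$. If
> $$\hat m_n\le m_0+\sqrt{2\ln(2+t)/(c_0n)}, \tag{2.5}$$
> ask her to join with probability $p_w$.

### 2.4. Main results

Assumption 2.1 is in force in all three theorems. The constants $T_0$ and $\alpha$ depend only on $\lambda,R,C,\pi$. We read $w\ln(1+T/w)$ as $0$ when $w=0$.

**Theorem 2.1.** *For both the social and the individual regret, and all $T\ge T_0$ and $0\le w\le T$,*
$$c\Big(\ln^2T+w\ln\big(1+\tfrac Tw\big)\Big)\le\mathcal G_{\rm gate}(T,w)\le L\Big(\ln^2T+w\ln\big(1+\tfrac Tw\big)\Big).$$
*Algorithm 1 attains the upper bound.*

**Theorem 2.2.** *For the individual regret, and all $T\ge T_0$ and $w\ge0$,*
$$c\Big(\ln^2T+\min\Big\{T,\frac{e^{\lambda w}}{(1+w)^{\alpha}}\Big\}\Big)\le\mathcal G_{\rm adv}(T,w)\le L\min\big\{T,\ \ln^2T+e^{\lambda w}\ln T\big\}.$$
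*Algorithm 2 attains the upper bound. The lower bound also holds for the social regret.*

**Corollary 2.1.** *Let $\lambda w=\gamma\ln T$ with $\gamma>0$ fixed. For the individual regret,*
$$\mathcal G_{\rm gate}(T,w)=\Theta(\ln^2T),\qquad \mathcal G_{\rm adv}(T,w)=T^{\min\{\gamma,1\}+o(1)} .$$
*If $\gamma>1$, then $\mathcal G_{\rm adv}(T,w)=\Theta(T)$.*

**Theorem 2.3.** *Algorithm 2 is a gatekeeper policy when $a=A$ and an adviser policy when $a=r$. In either case, for fixed $w$ and $m$ and as $T\to\infty$, it has $G_m(T)=O(1)$ if $m\le m_0$ and $G_m(T)=O(\ln T)$ if $m>m_0$.*

## 3. Preliminary results

Fix a gatekeeper policy. We have $r_m(q)<0$ for all $m$ when $q\ge K$, so (J) forces $Q\le K$. Since $r_m(q)\le u$, it also gives
$$\mathbb E\Big[u\sum_{t_i\le t}J_i\,\varphi(t_i,W_{t_i})\Big]\ge0 . \tag{3.1}$$
From any state, the queue empties within one time unit with probability at least $e^{-\lambda}\Gamma(m_+,K)$. Hence, given $m$ and the history at a stopping time,
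$$\mathbb P(\text{the remaining busy period exceeds }s)\le Le^{-cs}. \tag{3.2}$$

Call a customer *missed* if she finds the queue empty and does not join. By Proposition 2.1, her loss lies between $cu^+$ and $u^+$. Every joiner has loss at least $u^-$. Put $\epsilon_0=\min\{\lambda/8,1/(4m_+)\}$.

**Lemma 3.1.** *For a deterministic interval of length $\ell$, let $N$ and $M$ be the numbers of joiners and missed customers in it. Then*
$$\mathbb E_mM\ge\tfrac{\lambda\ell}4\big(\mathbb P_m(N\le\epsilon_0\ell)-Le^{-c\ell}\big).$$

*Proof.* Outside an event of probability $Le^{-c\ell}$, two things hold. The remaining work at the start of the interval, plus the next $\lfloor\epsilon_0\ell\rfloor$ service times, is at most $\ell/2$. Also, at least $3\lambda\ell/8$ customers arrive during the next $\ell/2$ units of idle time. If in addition $N\le\epsilon_0\ell$, then $M\ge\lambda\ell/4$. ∎

The next proposition says that taking few samples at one parameter causes regret at others.

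**Proposition 3.1.** *If $n\le\epsilon_0T$ and $\mathbb P_m(N(T)\le n)\ge1/2$, then for every $m'<m_0$,*
$$G_{m'}(T)\ge c\,u(m')\,T\big(e^{-Ln(m-m')^2}-Le^{-cT}\big).$$

*Proof.* The event $\{N(T)\le n\}$ is determined by the arrivals, the randomization and $X_1,\dots,X_{\lfloor n\rfloor}$. The relative entropy of $f_m$ with respect to $f_{m'}$ is at most $L(m-m')^2$. The data-processing inequality therefore gives $\mathbb P_{m'}(N(T)\le n)\ge\frac14e^{-2Ln(m-m')^2}$. Now apply Lemma 3.1. ∎

**Corollary 3.1.** *For large $T$, $G(T)\ge c\ln^2T$.*

*Proof.* Let $T^{-1/4}\le\Delta\le\min\{m_0-m_-,m_+-m_0\}$, and put $n=c'\Delta^{-2}\ln T$ with $c'$ small.

If $\mathbb P_{m_0+\Delta}(N(T)>n)\ge1/2$, then $G_{m_0+\Delta}(T)\ge c\Delta^{-1}\ln T$. Otherwise Proposition 3.1 gives $G_{m_0-\Delta}(T)\ge c\Delta T^{3/4}\ge c\Delta^{-1}\ln T$. Integrate over $\Delta$. ∎

Finally, we show that the greedy rule loses little except through missed customers. Let $\mathcal Z$ be the finite set consisting of $m_0$ and the boundary points of the sets $\{m:a_m(q)\ge0\}$, $q\le K$. Define
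$$e_n=\sum_{z\in\mathcal Z}|m-z|\,\mathbf 1_{\{|\hat m_n-m|\ge|m-z|\}} .$$
By (2.3), $\mathbb Ee_n\le L/(n+1)$. Since $e_n$ is independent of the arrivals,
$$\sum_{n\ge0}\mathbb E[e_n;\,N_A(T)\ge n]\le L\ln T,\qquad T\ge2. \tag{3.3}$$

**Proposition 3.2.** *Consider the decisions up to time $T\ge2$ that follow the greedy rule and do not miss a customer. Their total expected loss is at most $L\ln T$.*

*Proof.* Suppose $n$ services have been completed. Deciding by the sign of $a_{\hat m_n}(q)$ loses at most $Le_n$. Indeed, an error requires a zero $z\in\mathcal Z$ of $a_\cdot(q)$ between $m$ and $\hat m_n$, and $a$ is Lipschitz. Therefore
$$\min\big\{\mathbb E[a_m(q)^+\mid\mathcal F_t],\ \mathbb E[a_m(q)^-\mid\mathcal F_t]\big\}\le L\,\mathbb E[e_n\mid\mathcal F_t], \tag{3.4}$$
and the same holds with $u$ in place of $a_m(q)$.

The conditional loss of each decision in the statement is such a minimum. For each $n$, these decisions comprise at most one join at an empty queue, together with arrivals during service $n+1$. The latter have conditional mean at most $\lambda m_+$. Apply (3.3). ∎

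## 4. Gatekeeper case

### 4.1. Participation and sample estimation

Write $\Delta=m_0-m$ and $S_k=[-2x_k,(\Lambda+1)x_k]$. Take $T$ large, so that $\bar w\le T$. By (2.3),
$$\mathbb P_m(|\hat m_{n_k}-m|\ge x_k)\le\delta_k,\qquad\text{so}\qquad \mathbb P_m(\text{stage }k\text{ is passed})\le\delta_k\ \text{ if }\Delta\notin S_k. \tag{4.1}$$
The definitions give $s_k\le L(k+\ln(T/\bar w))$, $b_k\le L4^k$ and $4^{k^*}\le LT$. Thus phase 1 admits at most $LT\ln T$ customers. Each overruns with probability at most $T^{-4}$, so $\mathbb P_m(\text{overrun})\le T^{-2}$.

**Lemma 4.1.** *Algorithm 1 satisfies (J).*

*Proof.* Phase 2 is greedy, so consider a round of phase 1. Its starting time is deterministic. If it is started, then no overrun has occurred, and the queue was empty for the preceding $\bar w\ge w$ time units.

Hence, within the round, both the windows and the decisions are functions of observations made in that round. Condition on these observations and on the round having started. The conditional mean of $u$ then has the sign of the integral in (2.4). So every admission contributes nonnegatively to (J). ∎

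Call a round of stage $k$ *full* if it admits $b_k$ customers or ends in an overrun.

**Proposition 4.1.** *The constants $\Lambda,\epsilon_1,x_0$ can be chosen so that $\mathbb P_m(\text{shortfall at stage }k)\le\delta_k$ whenever $k=1$ or $\Delta\in S_{k-1}$.*

*Proof.* Choose $\Lambda>1$ with $\pi_-(\Lambda-1)^2/4\ge10(2\pi_++m_+)$. The constant $\epsilon_1$ is chosen below and depends only on $\Lambda$ and the model. Then take $x_0\le1/2$ with $x_0^2\le\epsilon_1$ and $\Lambda x_0\le m_0-m_-$.

It suffices to show that, for the stated $m$, each round is full with conditional probability at least $1/2$. A shortfall then requires fewer than $s_k/4$ full rounds, which has probability at most $e^{-s_k/8}\le\delta_k$.

For $k=1$, the integral in (2.4) is at least $\bar u-UT^{-2}>0$. So the first arrival in time $d_1$ is admitted, and such an arrival occurs with probability above $1/2$.

Let $k\ge2$, assume the proposition for earlier stages, and put $x=x_{k-1}$. If $0\le\Delta\le(\Lambda-1)x$, then by (4.1) and induction a given round of stage $k$ is started with probability at least $1-2\sum_i\delta_i-T^{-2}\ge1/2$. Using (4.1) again, its measure $\nu$ satisfies
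$$\int\Delta^+d\nu\ge\frac{\pi_-(\Lambda-1)^2x^2}4,\qquad\int\Delta^-d\nu\le(2\pi_++m_+)x^2,\qquad\int_{\Delta\notin S_{k-1}}\Delta^+d\nu\le m_+x^2 .$$
Each of the last two integrals is at most one tenth of the first.

Put $I_j^\pm=\int\Delta^\pm\prod_{i\le j}f_m(Y_i)\,d\nu$. Let $\mathbb P^+$ be the law of $(Y_i)$ when $m$ is drawn from $\Delta^+\nu/I_0^+$. Under $\mathbb P^+$, the ratio $I_j^-/I_j^+$ is a nonnegative martingale that starts at or below $1/10$. By the maximal inequality, (2.4) holds for all $j$ with $\mathbb P^+$-probability at least $9/10$.

Now let $\Delta\in S_{k-1}$. By Pinsker's inequality, the laws of $(Y_1,\dots,Y_{b_k})$ under $\mathbb P_m$ and $\mathbb P^+$ differ in total variation by at most
$$\tfrac1{10}+L\sqrt{b_k}\,(\Lambda+3)x\le\tfrac15,$$
provided $\epsilon_1$ is small. So under $\mathbb P_m$, (2.4) holds for all $j<b_k$ with probability at least $7/10$. By Markov's inequality, $b_k$ successive waits for an arrival and services take longer than $d_k$ with probability at most $1/5$. The round is therefore full with probability at least $1/2$. ∎

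### 4.2. Regret in the two phases

**Lemma 4.2.** *Algorithm 1 has $G(T)\le L\big(\ln^2T+\bar w(1+\ln(T/\bar w))\big)$.*

*Proof.* In phase 1 every loss is at most $|u|$. By (4.1),
$$\mathbb E[|u|;\text{ stage }k\text{ is passed}]\le Lx_k^2 . \tag{4.2}$$
Stage $k$ lasts at most $s_k(d_k+2\bar w)$. The regret of phase 1 is therefore at most
$$L\sum_{k\le k^*}4^{-k}\big(k+\ln(T/\bar w)\big)(4^k+\bar w)\le L\big(\ln^2T+\bar w(1+\ln(T/\bar w))\big).$$

In phase 2, Proposition 3.2 covers everything except missed customers. Let $\zeta$ be the first time in phase 2 at which the queue is empty and $\hat u_t<0$. No customer is missed in phase 2 before $\zeta$, so missed customers cost at most $\lambda T\,\mathbb E[u^+;\zeta<\infty]$.

Since $\hat u_\zeta<0$, we have $\mathbb E[u;\text{ high exit},\,\zeta<\infty]\le0$. Consequently,
$$\mathbb E[u^+;\zeta<\infty]\le\mathbb E[u^+;\text{ low exit}]+\mathbb E[u^-;\text{ high exit}]+\mathbb E[|u|;\text{ any other ending}].$$
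By (4.1), the first two terms are at most $L\sum_k\delta_k$. The same bound holds for shortfalls, by (4.1) and Proposition 4.1. Overruns contribute at most $UT^{-2}$. Passing stage $k^*$ contributes at most $L/T$, by (4.2). Since $\sum_k\delta_k\le\bar w/T$, missed customers cost at most $L\bar w$. ∎

### 4.3. The cost of a sample

Fix $m_0<m_1<m_2<m_+$ for the rest of the paper. We show that each sample taken from a slow server requires regret of order $w$ at fast servers.

Divide time into blocks of length $\ell=w/2$, and let $i^*=\lfloor T/\ell\rfloor$. Let $N_i$ be the number of joiners in block $i$, with $N_0=0$. Put $\mathcal L_i=\{N_i\le\epsilon_0\ell\}$ and
$$S=\sum_{i=1}^{i^*}\mathbf 1_{\mathcal L_{i-1}}N_i .$$

**Proposition 4.2.** *There is $L_1$ such that, if $L_1\ln T\le w\le T$, every gatekeeper policy satisfies $\mathbb E_mS\le L(1+G(T)/w)$ for some $m\in[m_2,m_+]$.*

*Proof.* Fix $i$. Let $Y_1,Y_2,\dots$ be the terms of $(X_n)$ not yet assigned to a customer when block $i$ starts. Put $\psi_j=1$ for $j\le K$, and
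$$\psi_j=\mathbf 1\{Y_1+\dots+Y_{j-K}\ge(j-K)m_1\}\qquad\text{for }j>K.$$
When the $j$th joiner of block $i$ arrives, the first $j-K$ joiners of that block have left. Her window also covers block $i-1$. So she can compute $\mathbf 1_{\mathcal L_{i-1}}\psi_j$. With $\Psi_i=\mathbf 1_{\mathcal L_{i-1}}\sum_{j\le N_i}\psi_j$, inequality (3.1) gives
$$\mathbb E[u^-\Psi_i]\le\mathbb E[u^+\Psi_i].$$

If $m\le m_0$, Chernoff's bound shows that $\sum_j\psi_j$ has mean at most $L$, given the history at the start of the block. Hence $\mathbb E_m\Psi_i\le L\,\mathbb P_m(\mathcal L_{i-1})$.

If $m\ge m_2$, then $\sum_j(1-\psi_j)$ has mean at most $L$, given the history at the first join of the block. Since $\psi_1=1$,
$$\mathbb E_m[\mathbf 1_{\mathcal L_{i-1}}N_i]\le\mathbb E_m\Psi_i+L\,\mathbb P_m(\mathcal L_{i-1},N_i\ge1)\le(1+L)\,\mathbb E_m\Psi_i .$$

Summing over $i$ and applying Lemma 3.1, we obtain
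$$\mathbb E[S;\,m\ge m_2]\le L\sum_{i=0}^{i^*-1}\mathbb E[u^+;\mathcal L_i]\le L\big(1+G(T)/\ell+i^*e^{-c\ell}\big).$$
The last term is bounded if $L_1$ is large. ∎

### 4.4. Proof of Theorem 2.1

The upper bound follows from Lemmas 4.1 and 4.2, because the bound in Lemma 4.2 is $O(\ln^2T)$ when $\bar w\ne w$.

By Corollary 3.1, it remains to prove $G(T)\ge cw\ln(1+y)$ for $w\ge L_1\ln T$, where $y=T/w\ge1$. Suppose that $G(T)\le\delta w\ln(1+y)$ for a small constant $\delta$.

Proposition 4.2 and Markov's inequality give an $m$ with $\mathbb P_m(S\le n)\ge1/2$, where $n=L(1+\delta\ln(1+y))$. For small $\delta$ and large $T$ we have $n\le\epsilon_0\ell$. On $\{S\le n\}$, induction on $i$ then shows that every $\mathcal L_i$ occurs, so $N(i^*\ell)=S\le n$.

Apply Proposition 3.1 at time $i^*\ell\ge T/2$ and integrate over $m'<m_0$. This yields
$$G(T)\ge cT\big((1+y)^{-L\delta}-Le^{-cT}\big)\ge cT(1+y)^{-1/2}\ge cw\ln(1+y),$$
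with $c$ independent of $\delta$. For small $\delta$ this is a contradiction. ∎

## 5. Adviser case

### 5.1. Analysis of Algorithm 2

**Lemma 5.1.** *Algorithm 2 satisfies (J). If $a=r$, it also satisfies (B).*

*Proof.* Every request to balk agrees with the greedy rule, which gives (B) when $a=r$. Non-greedy joins occur only when $W_t\equiv0$. So for (J) it suffices to show that
$$\mathbb E[\hat u_t^+;\,W_t\equiv0]\ge Up_w\qquad\text{for every }t.$$

If $t\le w+1$, restrict to the event of no arrivals before $t$. Otherwise put $s=t-w-1$. Let $E$ be the event that $\hat u_s\ge0$, nobody arrives in $(s,t)$, and the queue is empty by time $s+1$. On $E$ we have $W_t\equiv0$.

Since $\Gamma(m,q)$ is nonincreasing in $m$, we have $u\,\Gamma(m,q)\ge u\,\Gamma(m_0,q)$. Therefore
$$\mathbb E[\hat u_t^+;W_t\equiv0]\ge\mathbb E[u;E]\ge e^{-\lambda(w+1)}\,\mathbb E\big[\hat u_s^+\,\Gamma(m_0,Q(s))\big]\ge e^{-\lambda(w+1)}\Gamma(m_0,K)\,\bar u=Up_w .$$
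∎

**Proposition 5.1.** *Algorithm 2 has $G(T)\le L(\ln^2T+e^{\lambda w}\ln T)$ for $T\ge2$.*

*Proof.* There are four kinds of losses. In this proof $\Delta=|m-m_0|$.

(i) *Greedy decisions that do not miss a customer.* These cost at most $L\ln T$, by Proposition 3.2.

(ii) *Non-greedy joins.* These lose only if $m>m_0$, and there is at most one for each $n$. If $n\ge L\Delta^{-2}\ln T$ and $t\le T$, then (2.5) implies $|\hat m_n-m|\ge\Delta/2$. By (2.3), the loss given $m$ is at most $L\min\{\Delta^{-1}\ln T,\Delta T\}$. This integrates to at most $L\ln^2T$.

(iii) *Customers missed while (2.5) fails.* These lose only if $m<m_0$. By (2.3) and a union bound over $n$, (2.5) fails at time $t$ with probability at most $L\Delta^{-2}(2+t)^{-2}$. The loss given $m$ is at most
$$L\Delta\int_0^\infty\min\{1,\Delta^{-2}(2+t)^{-2}\}\,dt\le L .$$

(iv) *Customers missed while (2.5) holds.* For each $n$, at most one idle period follows exactly $n$ services. During it, $\hat u_t$ equals $\hat u(n):=\mathbb E[u\mid X_1,\dots,X_n]$. Customers are missed in it only if $\hat u(n)<0$, and the conditional mean number of this kind is at most $\lambda w+1/p_w\le Le^{\lambda w}$. As in (3.4), $\mathbb E[u^+;\hat u(n)<0]\le L\,\mathbb Ee_n$. By (3.3), the total is at most $Le^{\lambda w}\ln T$. ∎

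### 5.2. A score computed from the window

We turn to the lower bound. We construct a score in $[0,1]$ that customers can compute. It rises while the queue is idle, and on average it falls when someone joins. Constraint (B) bounds the $u$-weighted rise and constraint (J) bounds the $u$-weighted fall. Because the score is bounded, only a bounded amount of exploration is possible.

Fix an adviser policy. Let busy period $j$ start at time $\tau_j$, have length $B_j$, and have first service time $Y_j$. Put $p(m)=\mathbb P_m(X_1>m_0)=e^{-m_0/m}$, which increases in $m$, and define
$$h(y)=\begin{cases}h_+:=p(m_1)/p(m_0)>1,&y>m_0,\\[2pt] h_-:=(1-p(m_1))/(1-p(m_0))<1,&y\le m_0.\end{cases}$$
Then $\mathbb E_{m_0}h(X_1)=1$. Moreover, $\mathbb E_m[1/h(X_1)]$ is strictly decreasing in $m$ and equals $1$ at $m_1$. So there is $\beta\in(0,1)$ with
$$\mathbb E_m[1/h(X_1)]\le\beta^2\qquad\text{for }m\ge m_2. \tag{5.1}$$

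An integer $k\ge2$ and a number $b\ge m_0$ will be chosen later, independently of $T$ and $w$. Set
$$\theta=(\beta h_-)^k,\qquad\alpha=1+\frac k{1-\beta},\qquad\eta=w^\alpha e^{-\lambda w}.$$
Assume $w\ge w_0(k,b)$ is so large that $1/w\le\beta$ and $\eta\le\min\{\theta,1/2\}$. Define
$$\kappa(x)=\begin{cases}1/w,&x<\theta,\\ \beta,&x\ge\theta,\end{cases}\qquad\qquad v(x)=\lambda(1-\kappa(x))\,x\,\mathbf 1_{\{x<1\}} .$$

A *trajectory* takes values in $[\eta,1]$. It follows $\dot x=v(x)$ while the queue is empty. Across busy period $j$ it jumps by the rule
$$x\mapsto\eta+(1-\eta)\min\{1,\kappa(x)\,x\,h(Y_j)\}\,\mathbf 1_{\{B_j\le b\}} . \tag{5.2}$$
Both operations preserve order.

For $n\in\{k-1,k\}$ and a time $t$ with $Q(t-)=0$, define $F^{(n)}(t)$ as follows. Start a trajectory from $\eta$ at the end of the $(n+1)$st most recent busy period, and take its value at $t$. If there have been at most $n$ busy periods, start from $1$ at time $0$ instead, and regard the trajectory as equal to $1$ at negative times.

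**Lemma 5.2.** *If $w_0$ is large enough, $F^{(n)}(t)$ is a function of the queue-length path on $[t-w+b,t)$.*

*Proof.* Let $D(x)=\int_x^1dy/v(y)$ be the idle time a trajectory needs to move from $x$ to $1$. We have
$$D(\eta)\le\frac{\ln(1/\eta)}{\lambda(1-1/w)}+\frac{\ln(1/\theta)}{\lambda(1-\beta)}.$$
A busy period of length at most $b$ sends $x$ to at least $xh_-/w$. It therefore raises $D$ by at most $\ln(w/h_-)/(\lambda(1-\beta))$. Put
$$\rho=D(\eta)+\frac{k\ln(w/h_-)}{\lambda(1-\beta)} .$$
By the choice of $\alpha$, $\rho\le w-\lambda^{-1}\ln w+O_k(1)$. So $\rho+(k+2)b<w$ for large $w$.

Read the path backwards from $t$. Stop on reaching the end of the $(n+1)$st most recent busy period, on finding that a busy period is longer than $b$, or on accumulating $\rho$ units of idle time. This takes at most $\rho+(k+1)b$ time units.

In the first two cases, the trajectory equals $\eta$ at the end of that busy period, and it can be computed forwards from there.

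In the third case, the stretch that was read contains at most $k$ busy periods, each of length at most $b$. A trajectory started from $\eta$ at its beginning reaches $1$ within it. The true trajectory lies between this one and $1$, so the two agree from then on. ∎

### 5.3. An adviser obtains few samples

Write $F=F^{(k)}$. Let $F_j^-$ and $F_j^+$ be its values just before and just after busy period $j$. Put
$$\tilde F_j=F^{(k-1)}(\tau_j),\qquad Z_j=\kappa(\tilde F_j)\tilde F_j,\qquad H_j=\min\{1,Z_jh(Y_j)\}.$$
Order preservation gives $\tilde F_j\le F_j^-$. By construction,
$$F_j^+=\eta+(1-\eta)H_j\mathbf 1_{\{B_j\le b\}} .$$
By Lemma 5.2, $F_j^-$ and $Z_j$ can be computed by the customer who starts busy period $j$, and by anyone arriving in its first $b$ time units. Below, $\sum$ denotes the sum over $j$ with $\tau_j\le T$.

**Proposition 5.2.** *There are constants $b_0$ and $L_0$, independent of $k$, $b$, $w$ and $T$, such that if $b\ge b_0$, $w\ge w_0(k,b)$ and $\eta T\le1$, then*
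$$\mathbb E\Big[u^2\sum Z_j\Big]\le L_0 .$$

*Proof.* The constants $c$ and $L$ in this proof do not depend on $k$ or $b$. Put $V=\mathbb E[u^2\sum Z_j]$, which is finite.

*Step 1: the two constraints.* The score starts at $1$ and stays in $[0,1]$. Hence
$$0\le\sum(F_j^--F_j^+)-\int_0^Tv(F(t))\,\mathbf 1_{\{Q(t-)=0\}}\,dt\le1 .$$
A customer who finds the queue empty either starts a busy period or balks. The compensation formula for the arrival process and (B) therefore give
$$\lambda\,\mathbb E\Big[u\int_0^Tv(F(t))\mathbf 1_{\{Q(t-)=0\}}dt\Big]=\mathbb E\Big[u\sum_{t_i\le T,\ Q_i=0}v(F(t_i))\Big]\le\mathbb E\Big[u\sum v(F_j^-)\Big].$$
It follows that
$$\mathbb E\Big[u\sum\big(F_j^--v(F_j^-)/\lambda-F_j^+\big)\Big]\le U .$$
Now $F_j^--v(F_j^-)/\lambda\ge\kappa(F_j^-)F_j^-\ge(1-\eta)Z_j$, and both ends of this inequality are functions of the window. Apply (3.1) to their difference. Using $\eta\le1/2$ and $\eta T\le1$, we obtain
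$$\mathbb E\Big[u\sum\big(Z_j-H_j\mathbf 1_{\{B_j\le b\}}\big)\Big]\le2U(1+\lambda). \tag{5.3}$$
We bound the left side from below using the decomposition
$$Z_j-H_j\mathbf 1_{\{B_j\le b\}}=(Z_j-H_j)+H_j\mathbf 1_{\{Y_j>b\}}+H_j\mathbf 1_{\{Y_j\le b<B_j\}} .$$

*Step 2: the main term.* Given $m$ and $\mathcal F_{\tau_j}$, the mean of $H_j$ is $Z_jh_-+p(m)\chi_j$, where
$$\chi_j=\min\{1,Z_jh_+\}-Z_jh_-\ge(1-h_-)Z_j.$$
At $m=m_0$ this mean is at most $Z_j$. So (3.1) applies to the nonnegative function $Z_j-Z_jh_--p(m_0)\chi_j$ of the window. Since $u\,(p(m_0)-p(m))\ge cu^2$, we get
$$\mathbb E\Big[u\sum(Z_j-H_j)\Big]\ge\mathbb E\Big[u\,(p(m_0)-p(m))\sum\chi_j\Big]\ge c_1V$$
for a constant $c_1>0$.

*Step 3: long first services.* Since $b\ge m_0$, the conditional mean of $H_j\mathbf 1_{\{Y_j>b\}}$ is $\min\{1,Z_jh_+\}e^{-b/m}$. By the mean value theorem, $|e^{-b/m}-e^{-b/m_0}|\le Le^{-cb}|u|$. The part involving $e^{-b/m_0}$ is nonnegative by (3.1). Thus
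$$\mathbb E\Big[u\sum H_j\mathbf 1_{\{Y_j>b\}}\Big]\ge-Le^{-cb}V .$$

*Step 4: other long busy periods.* Let $\tau_j+\sigma_j$ be the time of the second join in busy period $j$, with $\sigma_j=\infty$ if there is none. If $\sigma_j<\infty$, then $\sigma_j<Y_j$, and the second joiner finds exactly one customer present. The event $\{Y_j\le b<B_j\}$ implies $\sigma_j\le b$.

Take the constant $c$ in (3.2) to be at most $1/(2m_+)$, and put
$$\phi_j=Z_j\,e^{-c(b-\sigma_j)}\,\mathbf 1_{\{\sigma_j\le b\}} .$$
Since $H_j\le h_+Z_j$, (3.2) gives $\mathbb E\sum H_j\mathbf 1_{\{Y_j\le b<B_j\}}\le L\,\mathbb E\sum\phi_j$.

The second joiner can compute $\phi_j\mathbf 1_{\{\tau_j\le T\}}$. Her gain satisfies
$$r_m(1)\le u-Cm_-\le\frac{u^2-(Cm_-)^2}{2Cm_-}.$$
Constraint (J) therefore gives $\mathbb E\sum\phi_j\le(Cm_-)^{-2}\,\mathbb E[u^2\sum\phi_j]$. Finally, $\phi_j\le Z_je^{-cb}e^{cY_j}$ and $\mathbb E_me^{cX_1}\le2$. Altogether,
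$$\mathbb E\Big[u\sum H_j\mathbf 1_{\{Y_j\le b<B_j\}}\Big]\ge-Le^{-cb}V .$$

Steps 2–4 and (5.3) yield $(c_1-Le^{-cb})V\le2U(1+\lambda)$. Choose $b_0$ with $Le^{-cb_0}\le c_1/2$. ∎

**Proposition 5.3.** *There are constants $k$, $b$, $w_0$ and $n_0$ such that, if $w\ge w_0$ and $\eta T\le1$, every adviser policy satisfies $\mathbb P_m(N(T)\le n_0)\ge1/2$ for some $m$.*

*Proof.* By Proposition 5.2, some $m\in[m_2,m_+]$ has $\mathbb E_m\sum Z_j\le L_2$, where $L_2$ does not depend on $k$ or $b$. For $j\le k$ let
$$E_j=\{\tau_j\le T,\ B_1\le b,\dots,B_{j-1}\le b\}.$$
On $E_j$ we have $\tilde F_j=F_j^-$, since both trajectories start at time $0$. By induction, $F_j^-\ge(\beta h_-)^{j-1}\ge\theta$ on $E_j$. Hence $Z_j=\beta F_j^-$ there.

On $E_{j+1}$ we have $F_{j+1}^-\ge H_j$, and so
$$\frac1{F_{j+1}^-}\le1+\frac1{\beta F_j^-h(Y_j)} .$$
By (5.1) and induction, $\mathbb E_m[\mathbf 1_{E_j}/F_j^-]\le1/(1-\beta)$ for $j\le k$. The Cauchy–Schwarz inequality now gives
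$$k\,\mathbb P_m(E_k)\le\sum_{j\le k}\mathbb P_m(E_j)\le\Big(\frac{L_2}\beta\cdot\frac k{1-\beta}\Big)^{1/2}.$$

Fix $k$ so large that this forces $\mathbb P_m(E_k)\le1/8$. Next, using (3.2), fix $b\ge\max\{b_0,m_0\}$ so that, with probability at least $7/8$, none of the first $k$ busy periods exceeds $b$. Then $\mathbb P_m(\tau_k\le T)\le1/4$.

By (3.2), the mean number of joiners in the first $k$ busy periods is at most $Lk$. Take $n_0=4Lk$ and apply Markov's inequality. ∎

### 5.4. Proof of Theorem 2.2

The upper bound follows from Lemma 5.1, Proposition 5.1 and the boundedness of the losses.

For the lower bound, Corollary 3.1 gives the term $\ln^2T$, which also covers $w<w_0$. Let $w\ge w_0$ and put $T^*=\min\{T,1/\eta\}$. By enlarging $w_0$ and $T_0$, we may assume that $T^*$ exceeds any given constant. Apply Propositions 5.3 and 3.1 at time $T^*$, and integrate over $m'<m_0$. For either choice of $a$,
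$$G(T)\ge G(T^*)\ge cT^*\big(e^{-Ln_0}-Le^{-cT^*}\big)\ge c\min\{T,\ w^{-\alpha}e^{\lambda w}\}.$$
∎

### 5.5. Proof of Theorem 2.3

The first assertion is Lemma 5.1. Fix $m$ and $w$, and allow constants to depend on them.

After $n\ge1$ completed services, let $y$ be the total busy time divided by $n$. The posterior density at $x$ is proportional to $\pi(x)\exp\{-n(\ln x+y/x)\}$, and $x\mapsto\ln x+m/x$ has its unique minimum at $x=m$. So there is $\epsilon>0$ with the following property. If $n$ is large and $|y-m|\le\epsilon$, then the posterior means of $u$ and of each $a_\cdot(q)$ have the same signs as their true values, whenever those are nonzero.

The total busy time lies between $X_1+\dots+X_n$ and $X_1+\dots+X_{n+1}$. Hence, outside an event of probability $Le^{-cn}$ determined by these service times, the greedy rule has zero loss while exactly $n$ services are complete. It follows that the losses of kinds (i) and (iv) in Proposition 5.1 are summable over $n$.

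The losses of kind (iii) were shown to be bounded. Those of kind (ii) vanish if $m\le m_0$, and are $O(\ln T)$ otherwise. ∎

## 6. Conclusions

We studied learning in Naor's queue with a known arrival rate, a prior satisfying Assumption 2.1, and customers who join voluntarily after seeing a window of length $w$. For fixed $w$, incentives are compatible with bounded regret when admitting is optimal and logarithmic regret otherwise. The cost of a longer window depends on the dispatcher's authority. It is $w\ln(1+T/w)$ for a gatekeeper who knows the horizon, and roughly $\min\{T,e^{\lambda w}\}$ for an adviser in the self-optimization problem.

Some questions remain open. The two bounds in Theorem 2.2 differ by a power of $\ln T$. Algorithm 1 uses the horizon. Step 1 of Proposition 5.2 uses the fact that $\lambda$ is known, and we do not know whether an adviser could benefit from customers' uncertainty about the arrival rate.
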